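# Distributed Convex Learning with Any Batch Sizes: √n Rounds Suffice in a 2-Uniformly Convex Geometry Exactly When It Is UMD

Claude

*Autonomous unpublished manuscript*

## Abstract

In any-batch distributed learning, $n$ nodes of unequal speed collect unequal numbers of i.i.d. samples. We ask how many rounds of broadcast they need to match the $O(1/\sqrt N)$ error of mirror descent run on all $N$ samples. The losses are convex and Lipschitz in a 2-uniformly convex norm, and local computation is unrestricted. Let $\beta_T$ be the largest factor by which changing the signs of its increments can enlarge the $L_2$ norm of a $T$-step martingale. In the worst case over batch sizes and over $\ell_2$-sums of copies of the space, the number of rounds is the least $T$ with $T\ge\beta_T\sqrt n$, up to factors that depend only on the convexity constant. Hence $O(\sqrt n)$ rounds suffice if and only if the space has the unconditional martingale difference (UMD) property. The lower bound covers all protocols whose message length is subexponential in the dimension. On the $d$-dimensional simplex, our algorithm attains the centralized rate in $O(\sqrt n\log^2 d)$ rounds. In contrast, for every $\delta>0$ there is a 2-uniformly convex geometry that requires $\Omega(n^{1-\delta})$ rounds.

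## 1. Introduction

The nodes of a computing network rarely work at the same speed. The any-batch approach fixes a deadline and accepts whatever number of samples each node has reached by then (Ferdinand et al., 2019). The hope is that the network will learn as well as one machine holding all the samples, after little communication.

Many learning problems also have a non-Euclidean geometry, such as that of the simplex. For this reason, Eshraghi & Liang (2020) proposed Distributed Any-Batch Mirror Descent (DABMD) for i.i.d. samples and losses that are Lipschitz in a general norm. Their regret bound is sublinear in time when the minimizers move slowly. However, it grows at least in proportion to the number of samples per round, so it does not show a gain in accuracy from pooling the batches.

In this paper, we determine how much communication that gain costs. One baseline is always available: a single mirror descent iterate can visit the nodes in turn. This takes $n$ rounds and makes no use of parallelism. Whether the network can do better turns out to depend on a property of the norm that plays no role in centralized mirror descent.

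**Contributions.** We consider convex Lipschitz losses in a 2-uniformly convex norm, with i.i.d. data and unrestricted local computation. We present an algorithm termed Any-Batch Fenchel Exchange (ABFE). For all batch sizes, it attains the centralized rate once $T$ exceeds a constant multiple of $\beta_T\sqrt n$ (Theorem 2). We then prove a lower bound for arbitrary protocols with bounded messages, in $\ell_2$-sums of copies of the space (Theorem 4). It matches up to a constant for the worst batch sizes, and up to $O(\log n)$ for every common batch size. Our main result follows: in this worst-case sense, $O(\sqrt n)$ rounds suffice exactly in UMD spaces (Theorem 5). Finally, we treat the simplex and its matrix analogue, and we construct geometries in which the sequential baseline is nearly optimal.

## 2. Related Works

Our results connect distributed learning with the geometry of normed spaces. We review each area, together with the ideas that we borrow from it.

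### 2.1. Distributed Computation

For smooth losses, minibatching recovers the centralized rate (Dekel et al., 2012; Ferdinand et al., 2019). Kluger et al. (2026) give a nearly optimal decentralized method of this kind. Without smoothness, parallel gradient evaluations do not shorten the sequence of gradient steps in high dimension (Woodworth et al., 2018). We therefore count communication rounds and let the nodes compute freely between them.

For non-smooth Euclidean problems with unrelated local functions, accuracy $\epsilon$ takes order $1/\epsilon$ rounds within span-type classes of algorithms (Arjevani & Shamir, 2015; Scaman et al., 2018). At the statistical accuracy this is $\sqrt N$ rounds. Arjevani and Shamir leave open the non-smooth case with related local functions. They also ask for multi-round lower bounds without structural assumptions. Our hard instance descends from their alternating chain, and its analysis uses the pointer-jumping method of Viola & Wigderson (2009).

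ABFE penalizes disagreement between local models, as in multi-task learning (Evgeniou & Pontil, 2004). The closest algorithmic work is Wang et al. (2018), who combine such a penalty with stability (Bousquet & Elisseeff, 2002) and accelerated local proximal steps. That acceleration needs the squared norm to be smooth, which is unavailable here. We also use the iterative localization of Feldman et al. (2020).

### 2.2. Optimization in Normed Spaces

The regret of mirror descent is governed by martingale type (Srebro et al., 2011). The UMD property is a different condition (Hytönen et al., 2016), and uniformly convex spaces can fail it (Bourgain, 1983; Qiu, 2012). Foster et al. (2017) relate it to data-dependent regret bounds.

Kalton et al. (2008) show that UMD governs when a quadratic form is a difference of convex functions. Our potentials are a finite-horizon form of that fact, built by the method of Burkholder (1984). The resulting iteration is related to operator splitting (Lions & Mercier, 1979) and to area convexity (Sherman, 2017). As far as we know, UMD has not previously been linked to communication in optimization or learning.

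## 3. Network Model and Problem Formulation

### 3.1. Heterogeneous Time-Varying Computing Network

There are $n$ nodes. In one *round*, each node computes locally and sends one message to all other nodes. Shared randomness is allowed.

Eshraghi & Liang (2020) assume a time-varying graph in which every pair of nodes is linked at least once in any $B$ consecutive slots. In such a network, a round takes at most $B$ slots. If all links are active together once every $B$ slots and inactive otherwise, a round cannot be completed more often. Thus, multiplying our round counts by $B$ gives the order of the worst-case number of slots in that model.

### 3.2. Distributed Convex Learning

Let $E$ be a real normed space of dimension $d$, with dual $E^*$. The decision set $\mathcal X\subset E$ is compact and convex, and it lies within distance $R$ of a known point $c_0\in\mathcal X$. For each sample $\omega$, the loss $f(\cdot,\omega)$ is convex and $L$-Lipschitz on $\mathcal X$.

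Node $i$ stores $b_i$ samples, and $N=\sum_i b_i\ge1$. The batch sizes are arbitrary, fixed and known. The samples are i.i.d. from an unknown distribution, and $F(x)=\mathbb E f(x,\omega)$. After $T\ge1$ rounds, each node $i$ outputs $\hat x_i\in\mathcal X$. The error is

$$\mathrm{Err}=\max_i\ \mathbb E F(\hat x_i)-\min_{x\in\mathcal X}F(x).\tag{1}$$

**Definition 1.** A norm is *2-uniformly convex with constant* $\sigma\in(0,1]$ if, for all $x,y$ and $t\in[0,1]$,

$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-\sigma t(1-t)\|x-y\|^2.\tag{2}$$

In this case $\frac12\|x-c_0\|^2$ is a $\sigma$-strongly convex regularizer, and centralized mirror descent has error $O(LR/\sqrt{\sigma N})$. Error $\Omega(LR/\sqrt N)$ is unavoidable in the worst case (Nemirovsky & Yudin, 1983).

All martingales below live on finite probability spaces. The first difference of a martingale is its first term, which need not have mean zero.

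**Definition 2.** The constant $\beta_T=\beta_T(E)$ is the least number such that

$$\mathbb E\Big\|\sum_{k=1}^T\epsilon_kd_k\Big\|^2\le\beta_T^2\ \mathbb E\Big\|\sum_{k=1}^Td_k\Big\|^2\tag{3}$$

for all $E$-valued martingale differences $d_1,\dots,d_T$ and all fixed signs $\epsilon_k$. The same definition applies to any Banach space, which is *UMD* if $\sup_T\beta_T<\infty$.

The sequence $\beta_T$ is nondecreasing, with $\beta_1=1$. It equals $1$ in Euclidean space. Under (2), we show in App. A that

$$\beta_{kT}\le\sqrt{k/\sigma}\ \beta_T\quad\text{for all integers }k\ge1.\tag{4}$$

We write $\ell_2^m(E)$ for $E^m$ with the norm $(\sum_i\|y_i\|^2)^{1/2}$, and $\ell_2(E)$ for the infinite sum. These spaces have the same $\sigma$ and $\beta_T$ as $E$.

## 4. Any-Batch Fenchel Exchange

We now present ABFE and bound its error. In the description and the proofs, we rescale so that $L=R=1$.

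### 4.1. Algorithm Description

The core of ABFE is a procedure for minimizing a sum of two convex functions that handles one function at a time. Fix an integer $S\ge1$ and a number $\beta\ge\beta_{2S}$. Put $\epsilon_k=(-1)^{k+1}$ and $q(x,w)=\|x\|^2+\|w\|_*^2$ on $E\times E^*$. Let $\varphi_{2S}=\beta q$. For $0\le k<2S$, let

$$\varphi_k(x,w)=\inf\ \mathbb E\Big[\beta\,q(x_{2S},w_{2S})-\sum_{j>k}\epsilon_j\langle w_j,x_j\rangle\Big],\tag{5}$$

where the infimum is over martingales $(x_j,w_j)_{j=k+1}^{2S}$ with mean $(x,w)$. Let $\Phi_k$ be the convex conjugate of $\varphi_k$, defined on $E^*\times E$. For tuples, put $\Phi_k(G,D)=\sum_i\Phi_k(G_i,D_i)$.

Let $h_{\rm o}$ and $h_{\rm e}$ be closed proper convex functions on $\ell_2^m(E)$. Write $h_k=h_{\rm o}$ for odd $k$ and $h_k=h_{\rm e}$ for even $k$. The *exchange* starts from the state $(G,D)=(0,0)$. For $k=1,\dots,2S$, it computes

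$$(a_k,z_k)\in\operatorname*{argmin}_{a,z}\ \big\{h_k^*(a)+h_k(z)+\Phi_k(G+a,\ D-\epsilon_kz)\big\}\tag{6}$$

and moves to the state $(G+a_k,\ D-\epsilon_kz_k)$. Its outputs $\bar z_{\rm o}$ and $\bar z_{\rm e}$ are the averages of $z_k$ over odd and even $k$. All ties are broken by a fixed measurable rule.

ABFE has three components.

**Any-Batch Blocking:** Each node divides its samples into blocks of size $\bar b=\lceil N/(2n)\rceil$ and discards the remainder. Let $J$ be the largest integer for which there are at least $2^{J+1}-1$ blocks. Phase $j=0,\dots,J$ uses $m_j=2^{J-j}$ previously unused blocks, with parameters

$$\gamma_j=\frac{4^{j+1}}{\sqrt{\sigma m_0\bar b}},\qquad S_j=\Big\lceil\frac{182\,\beta_T\sqrt{m_j}}{\sigma}\Big\rceil .$$

**Coupled Local Models:** Consider a phase with $m=m_j$, $\gamma=\gamma_j$ and center $c=c_j$. Block $i$ has its own model $c+y_i$. Define

$$\|y\|_\circ^2=\min_{x\in E}\Big\{\|x\|^2+\sum_{i=1}^m\|y_i-x\|^2\Big\},\qquad \hat F(y)=\frac1{m\bar b}\sum_{i=1}^m\ \sum_{\omega\in\text{block }i}f(c+y_i,\omega),\tag{7}$$

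with $\hat F(y)=+\infty$ unless every $c+y_i$ lies in $\mathcal X$. For $j<J$, the nodes run the exchange with $S=S_j$, $\beta=\beta_T$ and

$$h_{\rm o}=\frac{\kappa}{\gamma}\hat F,\qquad h_{\rm e}=\frac\kappa2\|\cdot\|_\circ^2,\qquad\kappa=\sqrt{2m}.\tag{8}$$

An odd step separates over the blocks. The owner of block $i$ solves its part and broadcasts $(G_i,D_i)$. An even step involves no data, so every node can carry it out. The phase therefore takes $S_j$ rounds.

**Recentering:** The next center $c_{j+1}$ is a point of $\mathcal X$ nearest to $c_j+\frac1m\sum_i(\bar z_{\rm e})_i$. Phase $J$ has one block. Its owner minimizes $\hat F+\frac\gamma2\|\cdot\|_\circ^2$ exactly and broadcasts the resulting model, which all nodes output.

### 4.2. Theoretical Results

We begin with the guarantee of the exchange.

**Lemma 1.** *In any finite-dimensional normed space $E$, with $\beta\ge\beta_{2S}(E)$, the minima in (6) are attained. For every $v\in\ell_2^m(E)$,*

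$$h_{\rm o}(\bar z_{\rm o})+h_{\rm e}(\bar z_{\rm e})+\frac{S}{4\beta}\|\bar z_{\rm o}-\bar z_{\rm e}\|^2\le h_{\rm o}(v)+h_{\rm e}(v)+\frac{\beta}{S}\|v\|^2.\tag{9}$$

Lemma 1 is proved in App. B.

The rate is $\beta/S$, although neither the functions nor the norm are assumed smooth. This leads to the following bound.

**Theorem 2.** *Let $E$ be 2-uniformly convex with constant $\sigma$, and suppose that $T\ge625\,\beta_T\sqrt n/\sigma$. In the model of Section 3, for all batch sizes, ABFE uses at most $T$ rounds and has*

$$\mathrm{Err}\le\frac{12\,LR}{\sqrt{\sigma N}}.\tag{10}$$

*At most $n$ block states are broadcast per round. The bound remains valid when each state is rounded to $O(d\log(2NT))$ bits.*

**Corollary 3.** *Let $E$ be as in Theorem 2, and let $T\ge1$ be arbitrary. Put $k=\max\{1,\min\{n,\lfloor(\sigma T/(625\beta_T))^2\rfloor\}\}$. In $T$ rounds, (10) is attainable with $N$ replaced by the sum of the $k$ largest batch sizes. In particular, if every $b_i=b$, one can attain*

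$$\mathrm{Err}=O\Big(\frac{LR}{\sqrt{\sigma nb}}+\frac{LR\,\beta_T}{\sigma^{3/2}\,T\sqrt b}\Big).\tag{11}$$

Both results are proved in App. C.

**Remark 1.** The number of rounds in Theorem 2 depends neither on $N$ nor on the imbalance between the batches. The result concerns communication only. We do not claim that the potentials (5) can be computed efficiently in a general norm.

**Remark 2.** Suppose that samples arrive online, at most $b_{\max}$ per node and slot, in numbers independent of their values. Restart ABFE on all stored samples every $W=B(T+1)$ slots, using the extra round to announce the counts. The $\nu$-th sample then meets a model trained on at least $\nu-2Wnb_{\max}$ earlier samples. By summing (10), each node's expected regret on the first $N$ samples of the network, against a minimizer of $F$, is at most $24LR\sqrt{N/\sigma}+4LRWnb_{\max}$.

## 5. Lower Bound and Round Complexity

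We next show that the factor $\beta_T$ is necessary. The protocol may encode its messages in any way.

**Theorem 4.** *Let $E$ be a nonzero finite-dimensional normed space, and let $n,b,T\ge1$. Put $p=\min\{b,\lceil\log_2(4n)\rceil\}$. There is a number $m_*=m_*(E,n,b,T)$ with the following property. For all integers $C\ge1$ and $m\ge m_*\log_2(2C)$, there are a decision set in $\ell_2^m(E)$ and a convex loss, with $L=R=1$, such that every $T$-round protocol with $C$-bit messages and batch sizes at most $b$ has, for some distribution,*

$$\mathrm{Err}\ge\frac{\beta_T(E)}{1600\,p\,T\sqrt b}.\tag{12}$$

The proof of Theorem 4 is given in App. D.

**Remark 3.** Together with the statistical lower bound, (12) matches (11) up to $O(\log n)$ for fixed $\sigma$. For $b=1$, it matches up to a constant.

Now fix a nonzero Banach space $\mathbb V$ satisfying (2). Consider all problems of Section 3 in finite-dimensional subspaces of $\ell_2(\mathbb V)$, with all batch sizes on $n$ nodes. Let $T^*(n)$ be the least $T\ge1$ for which all these problems have $T$-round protocols attaining (10). We require the message lengths to be bounded by a function of $(d,N)$ that is $2^{o(d)}$ for each fixed $N$.

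**Theorem 5.** *Let $\mathbb V$ be 2-uniformly convex with constant $\sigma$, and put*

$$\tau(n)=\min\{T\ge1:\ T\ge\beta_T(\mathbb V)\sqrt n\}.$$

*Then $T^*(n)=\Theta(\tau(n))$, with constants depending only on $\sigma$. In particular, $T^*(n)=O(\sqrt n)$ if and only if $\mathbb V$ is UMD.*

Theorem 5 is proved in App. E.

**Remark 4.** By (4), $\sqrt n\le\tau(n)\le\lceil n/\sigma\rceil$. The lower end is the Euclidean value. The upper end has the order of the sequential baseline.

## 6. Examples

### 6.1. The Simplex and Its Matrix Analogue

The simplex is the example by which Eshraghi & Liang (2020) motivate mirror descent.

**Corollary 6.** *Let $d\ge3$, and let the losses be convex and $L$-Lipschitz in $\ell_1$ on the probability simplex of $\mathbb R^d$. In the model of Section 3, for all batch sizes, ABFE attains error $O(L\sqrt{\log d/N})$ in $O(\sqrt n\log^2d)$ rounds. The same holds for $d\times d$ positive semidefinite matrices of unit trace under the nuclear norm.*

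### 6.2. Geometries with Almost No Parallelism

Mirror descent can have a dimension-free rate in a geometry where the nodes must work almost sequentially.

**Theorem 7.** *For every $\delta>0$, there is a 2-uniformly convex Banach space for which $T^*(n)=\Omega(n^{1-\delta})$. Its convexity constant and the implied constant depend on $\delta$.*

The space is built from iterated mixed norms, following Qiu (2012). We keep track of the martingale length to obtain the exponent. Both results of this section are proved in App. F.

## 7. Conclusion

We have determined how many rounds any-batch learning needs to match centralized mirror descent in a 2-uniformly convex geometry, in the worst case over batch sizes and $\ell_2$-sums. Uniform convexity secures the statistical rate, while the growth of martingale transforms sets the communication cost. Three questions remain: efficient implementation of the local steps, the $\log n$ gap for large batches, and the exact rate for a given unbalanced list of batch sizes.

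## A. Additional Preliminaries

Inequalities (2) and (3) pass to $\ell_2$-sums by adding over coordinates. Inequality (3) also holds with coefficients in $\{0,1\}$, since such a sequence is the average of two sign sequences.

To prove (4), divide $kT$ martingale differences into $k$ consecutive groups of length $T$, with sums $Z_1,\dots,Z_k$. Strong convexity gives

$$\mathbb E\|Z_1+\dots+Z_i\|^2\ge\mathbb E\|Z_1+\dots+Z_{i-1}\|^2+\sigma\,\mathbb E\|Z_i\|^2.$$

Every signed sum of the differences therefore has $L_2$ norm at most

$$\beta_T\sum_i\|Z_i\|_{L_2}\le\beta_T\sqrt{k/\sigma}\ \Big\|\sum_iZ_i\Big\|_{L_2}.$$

The norm $\|\cdot\|_\circ$ in (7) is the quotient norm of $\ell_2^{m+1}(E)$ under the map $(x,v_1,\dots,v_m)\mapsto(x+v_i)_i$. Applying (2) to preimages of minimal norm shows that it satisfies (2) with the same $\sigma$. Its definition also gives

$$\|y\|_\circ\le\|y\|,\qquad\|y_i\|^2\le2\|y\|_\circ^2,\qquad\|(u,\dots,u)\|_\circ\le\|u\|.\tag{13}$$

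## B. Proof of Lemma 1

We first record the properties of (5). Mixing two martingales shows that $\varphi_k$ is convex. Prepending a constant term to a martingale shows that

$$\varphi_{k-1}(x,w)\le\varphi_k(x,w)-\epsilon_k\langle w,x\rangle.\tag{14}$$

For a martingale in (5), let $d_i$ be the differences of $(x_j)$. Put $\theta_i=\sum_{j=i}^{2S}\epsilon_j\in\{0,-1\}$. Since $\mathbb E\langle w_j,x_j\rangle=\mathbb E\langle w_{2S},x_j\rangle$, Definition 2 gives

$$\Big|\sum_{j>k}\epsilon_j\mathbb E\langle w_j,x_j\rangle\Big|=\Big|\mathbb E\Big\langle w_{2S},\sum_{i>k}\theta_id_i\Big\rangle\Big|\le\frac\beta2\,\mathbb E\,q(x_{2S},w_{2S}).$$

Jensen's inequality now yields $\varphi_k\ge\beta q/2$. The constant martingale yields $\varphi_k\le2\beta q$. Taking conjugates,

$$\frac{\|G\|_*^2+\|D\|^2}{8\beta}\le\Phi_k(G,D)\le\frac{\|G\|_*^2+\|D\|^2}{2\beta},\qquad\Phi_{2S}(G,D)=\frac{\|G\|_*^2+\|D\|^2}{4\beta}.\tag{15}$$

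All these properties extend to tuples by summation.

Now consider step $k$, and put $\psi(x,w)=h_k(-x)+h_k^*(\epsilon_kw)$. The Fenchel–Young inequality gives $\psi(x,w)\ge-\epsilon_k\langle w,x\rangle$. Hence $\varphi_k+\psi\ge\varphi_{k-1}$ by (14).

Since $\varphi_k$ is finite everywhere, $(\varphi_k+\psi)^*$ is the infimal convolution of $\Phi_k$ and $\psi^*$, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Moreover, $\psi^*(-a,\epsilon_kz)=h_k^*(a)+h_k(z)$. Therefore,

$$\min_{a,z}\big\{h_k^*(a)+h_k(z)+\Phi_k(G+a,D-\epsilon_kz)\big\}=(\varphi_k+\psi)^*(G,D)\le\Phi_{k-1}(G,D).\tag{16}$$

We sum (16) over $k$, using $\Phi_0(0,0)=0$ and $h_k^*(a_k)\ge\langle a_k,v\rangle-h_k(v)$. The final state is $G=\sum_ka_k$ and $D=S(\bar z_{\rm e}-\bar z_{\rm o})$, so

$$\sum_{k=1}^{2S}\big(h_k(z_k)-h_k(v)\big)+\frac{\|D\|^2}{4\beta}\le-\langle G,v\rangle-\frac{\|G\|_*^2}{4\beta}\le\beta\|v\|^2.$$

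Dividing by $S$ and applying Jensen's inequality proves (9). □

## C. Proofs of Theorem 2 and Corollary 3

### C.1. Key Lemmas

Fix a phase and condition on all earlier blocks. Let $y^*$ minimize $\hat F+\frac\gamma2\|\cdot\|_\circ^2$, and put $u^+=c+\frac1m\sum_iy_i^*\in\mathcal X$. The first lemma shows that $u^+$ has small expected loss. The second shows that the next center is close to it.

**Lemma 8.** *For every $u\in\mathcal X$ determined by the earlier blocks,*

$$\mathbb E\Big[F(u^+)+\frac\gamma2\|y^*\|_\circ^2\Big]\le F(u)+\frac\gamma2\|u-c\|^2+\frac4{\sigma\gamma m\bar b}.$$

*Proof.* Replace one sample of block $i$ by an independent copy, and let $\Delta$ be the resulting change in $y^*$. Adding the strong convexity inequalities at the two minimizers gives

$$\sigma\gamma\|\Delta\|_\circ^2\le\frac{2\|\Delta_i\|}{m\bar b}.$$

By (13), $\|\Delta_i\|\le4/(\sigma\gamma m\bar b)$. The new minimizer has the same law as $y^*$ and is independent of the removed sample $\omega$. Hence

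$$\mathbb EF(c+y_i^*)\le\mathbb Ef(c+y_i^*,\omega)+\frac4{\sigma\gamma m\bar b}.$$

Averaging over the samples and using convexity, we get $\mathbb EF(u^+)\le\mathbb E\hat F(y^*)+4/(\sigma\gamma m\bar b)$. Finally, compare the objective at $y^*$ with its value at $(u-c,\dots,u-c)$, and apply (13). □

**Lemma 9.** *In every phase $j<J$, we have $\|c_{j+1}-u^+\|^2\le\frac14\|y^*\|_\circ^2$.*

*Proof.* Since $m_j\le n$ (see App. C.2), we have $2S_j\le366\beta_T\sqrt n/\sigma\le T$. Thus Lemma 1 applies with $\beta=\beta_T$.

The point $y^*$ minimizes $h_{\rm o}+h_{\rm e}$, and $h_{\rm e}$ is finite. Hence there is $s\in\partial h_{\rm e}(y^*)$ with $-s\in\partial h_{\rm o}(y^*)$. Its dual norm with respect to $\|\cdot\|_\circ$ is $\kappa\|y^*\|_\circ$. Put $t=\|\bar z_{\rm o}-\bar z_{\rm e}\|$. The two subgradient inequalities and (13) give

$$h_{\rm o}(\bar z_{\rm o})+h_{\rm e}(\bar z_{\rm e})-h_{\rm o}(y^*)-h_{\rm e}(y^*)\ge\frac{\sigma\kappa}2\|\bar z_{\rm e}-y^*\|_\circ^2-\kappa t\|y^*\|_\circ.$$

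Apply (9) with $v=y^*$, noting that $\|y^*\|^2\le2m\|y^*\|_\circ^2$. We obtain

$$\frac{\sigma\kappa}2\|\bar z_{\rm e}-y^*\|_\circ^2\le\kappa t\|y^*\|_\circ-\frac{St^2}{4\beta}+\frac{2m\beta}S\|y^*\|_\circ^2\le\frac{\beta(\kappa^2+2m)}S\|y^*\|_\circ^2.$$

With $\kappa=\sqrt{2m}$ and our choice of $S$, this becomes

$$\|\bar z_{\rm e}-y^*\|_\circ^2\le\frac{4\beta\sqrt{2m}}{\sigma S}\|y^*\|_\circ^2\le\frac1{32}\|y^*\|_\circ^2.$$

By (13), the point $c+\frac1m\sum_i(\bar z_{\rm e})_i$ is within $\|y^*\|_\circ/4$ of $u^+$. Passing to a nearest point of $\mathcal X$ at most doubles this distance. □

### C.2. Proof of the Theorem

At most $n(\bar b-1)<N/2$ samples are discarded in forming blocks. The number of blocks is thus more than $N/(2\bar b)$ and at most $2n$. The choice of $J$ gives $m_0\le n$ and $m_0\bar b\ge N/8$. The number of rounds, including the final broadcast, is at most

$$\sum_{j=0}^J\frac{183\,\beta_T\sqrt{m_j}}\sigma\le\frac{625\,\beta_T\sqrt n}\sigma\le T.$$

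Let $u_0$ minimize $F$, and let $u_{j+1}$ be the point $u^+$ of phase $j$. Define

$$\Psi_j=\mathbb E\Big[F(u_j)+\frac{\gamma_j}2\|u_j-c_j\|^2\Big]\quad(j\le J),\qquad\Psi_{J+1}=\mathbb EF(u_{J+1}).$$

Since $\gamma_{j+1}=4\gamma_j$, Lemmas 8 and 9 give $\Psi_{j+1}\le\Psi_j+4/(\sigma\gamma_jm_j\bar b)$ for $j\le J$. The output is $u_{J+1}$, and $\gamma_jm_j=2^j\gamma_0m_0$. Therefore,

$$\mathrm{Err}\le\frac{\gamma_0}2+\frac8{\sigma\gamma_0m_0\bar b}=\frac4{\sqrt{\sigma m_0\bar b}}\le\frac{4\sqrt8}{\sqrt{\sigma N}}.\tag{17}$$

It remains to round the messages. Write "poly" for any quantity bounded by a fixed power of $2NT$. The numbers $\beta_T$, $1/\sigma$, $m_j$ and $\gamma_j^{\pm1}$ are all poly. After each odd step, round every block state to a net of precision $\eta$.

Since $c_j\in\mathcal X$, we have $h_k^*(a)+h_k(z)\ge h_k(z)-h_k(0)\ge-\text{poly}$. By (16), an exact step raises the potential by at most poly. By (15) and convexity, $\Phi_k$ is poly-Lipschitz on balls of radius poly. For a sufficiently small $\eta=1/\text{poly}$, induction then shows that all states have norm at most poly, and that each rounding changes the potential by at most $\eta\cdot\text{poly}$.

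The final state also differs from the exact sums by at most $\eta\cdot\text{poly}$. Consequently, (9) at $v=y^*$, Lemma 9 and (17) hold with an additive error $\eta\cdot\text{poly}$. We round the output to an $\eta$-net of $\mathcal X$ as well. Since $4\sqrt8<12$, some $\eta=1/\text{poly}$ preserves (10). By the volume bound, each net has at most $\text{poly}^{2d}$ points. □

### C.3. Proof of the Corollary

If $k\ge2$, apply Theorem 2 to the $k$ nodes with the largest batches. If $k=1$, treat the largest batch as a single block. Then $J=0$, one round suffices, and the first bound in (17) applies. Substituting the value of $k$ gives (11). □

## D. Proof of Theorem 4

### D.1. Key Lemmas

We first make a nearly extremal martingale oscillate at a constant rate. We then turn it into a tree of vectors, and hide a path in that tree. Put $K=2T+2$.

**Lemma 10.** *There are a number $a\in[\beta_T/(8T),1]$ and a martingale $(x_k,w_k)_{k=0}^K$ in $E\times E^*$ such that $\mathbb E\|x_K\|^2\le1$, $\mathbb E\|w_K\|_*^2\le1$, and*

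$$\mathbb E\langle w_k-w_{k-1},x_K\rangle=(-1)^ka\qquad(1\le k\le K).$$

*Proof.* Choose differences $d_1,\dots,d_T$ whose sum has $L_2$ norm $1$, and for which some signed sum has norm at least $\beta_T/2$. Take a norming functional for that signed sum, of norm $1$ in $L_2(E^*)$. Let $e_1,\dots,e_T$ be its martingale differences in the same filtration. The numbers $\alpha_j=\mathbb E\langle e_j,d_j\rangle$ satisfy $\beta_T/2\le\sum_j|\alpha_j|\le2T$. We may assume that $(d_1,e_1)$ has mean zero, by multiplying both martingales by one independent random sign revealed at step 1.

At time 0, independently draw a uniform sign $\zeta$ and a uniform shift $s\in\{1-T,\dots,T\}$. Perform the step $(d_j,\zeta e_j)$ at time $2(j+s)$ if $\zeta\alpha_j\ge0$, and at time $2(j+s)-1$ otherwise. Steps with nonpositive times form the initial value. Steps with times above $K$ are omitted. The result is a martingale with the required norm bounds.

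For each $i\in\{1,\dots,T+1\}$ and each $j$, the event $j+s=i$ has probability $1/(2T)$. The expected pairing of the two increments is therefore $a=\sum_j|\alpha_j|/(4T)$ at time $2i$, and $-a$ at time $2i-1$. Differences at distinct times have expected pairing zero, which proves the claim. □

Let $\Lambda=pK$, and consider a complete $A$-ary tree of depth $\Lambda$, with $A\ge2$. Color the levels $1,\dots,\Lambda+1$ by the sequence

$$0,1,\dots,p-1,p,p-1,\dots,1,0,1,\dots,$$

which has period $2p$. Level $\Lambda+1$ has color 0. For leaves $u\ne v$, let $\chi(u,v)$ be the color of the first level at which their paths differ. Put $\chi(u,u)=0$.

**Lemma 11.** *For some $m'=O(\log A)$, with a constant depending only on $E,T,p$, there are vectors $x(u)\in\ell_2^{pm'}(E)$ and functionals $g_0(v),\dots,g_p(v)$, indexed by the leaves, such that*

$$\|x(u)\|^2\le2p,\qquad\|g_i(v)\|_*\le4,\qquad\sum_{i=0}^pg_i(v)=0,$$

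$$\langle g_i(v),x(u)\rangle\le a\,\mathbf 1\{\chi(u,v)=i\}-a\,\mathbf 1\{i=0\}+\frac a{16(p+1)}.\tag{18}$$

*Proof.* Place $p$ independent copies of the martingale of Lemma 10 in the coordinates of $\ell_2^p(E)$. Interleave their steps in $K$ sweeps. In sweep $k$, every copy takes its $k$-th step. The order is $1,\dots,p$ for odd $k$, and $p,\dots,1$ for even $k$.

Run this process on the tree. The root draws the time-0 history, and each child independently extends its parent's history by one step. Let $x(u)$ be the final primal vector at leaf $u$. Let $W_i(v)$ be $w_K-w_0$ for copy $i$ at leaf $v$, placed in coordinate $i$. Put $W_0=W_{p+1}=0$ and $g_i=W_{i+1}-W_i$. Then

$$\sum_ig_i(v)=0,\qquad\mathbb E\|x(u)\|^2\le p,\qquad\mathbb E\|g_i(v)\|_*^2\le8.$$

Suppose that $u$ and $v$ share exactly $t$ steps. Later increments along $v$ have expected pairing zero with $x(u)$. After $t$ steps, the copies that have moved an odd number of times are exactly $1,\dots,\chi(u,v)$. Lemma 10 thus gives

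$$\mathbb E\langle W_i(v),x(u)\rangle=-a\,\mathbf 1\{i\le\chi(u,v)\}\qquad(1\le i\le p).$$

Taking differences, $\mathbb E\langle g_i(v),x(u)\rangle$ equals the first two terms on the right of (18).

Finally, stack $m'$ independent copies of the whole construction, dividing all vectors and functionals by $\sqrt{m'}$. The pairings and squared norms become averages of independent variables, with bounds that do not depend on $A$. There are $O(pA^{2\Lambda})$ required inequalities. By Hoeffding's inequality and a union bound, they hold simultaneously with positive probability for some $m'=O(\log A)$. □

Now let a table $P_t$ assign a uniformly random child to each vertex of depth $t-1$. Let a table $\lambda$ assign a uniformly random sign to each leaf. All entries are independent. Following $P_1,\dots,P_\Lambda$ from the root leads to a leaf $u$.

The next lemma is a version of the bound of Viola & Wigderson (2009). We include a proof based on their induction over many instances.

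**Lemma 12.** *Speakers $1,\dots,\Lambda$ each write $C'\ge1$ bits, in that order. Speaker $t$ sees the earlier messages and every table except $P_t$. If $A\ge256\Lambda^2C'$, then every sign $s$ computed from the messages satisfies $\mathbb E[s\lambda(u)]\le1/2$.*

*Proof.* Consider the game on $M$ independent subtrees rooted at depth $t-1$. Speakers $t,\dots,\Lambda$ write $MC'$ bits each. Their messages determine guesses $s_i\in\{-1,0,1\}$ of the $M$ signs $\lambda_i$ reached. Put $Z=\exp(\frac12\sum_is_i\lambda_i)$. Let $V_t$ be the supremum of $(\mathbb EZ)^{1/M}$ over $M$ and all protocols. It suffices to consider deterministic protocols. With no speakers, $V_{\Lambda+1}\le\cosh(1/2)\le e^{1/8}$.

Fix a protocol at level $t\le\Lambda$ and an integer $r\ge1$. Let $\pi$ be the list of the $M$ root pointers, and let $Y$ denote all other entries. The first message depends only on $Y$. Let $Z_\mu$ be the payoff when that message is replaced by a fixed string $\mu$. For independent copies $\pi^1,\dots,\pi^r$ of $\pi$, Jensen's inequality gives

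$$(\mathbb EZ)^r\le\mathbb E\prod_{l=1}^rZ(\pi^l,Y)\le\sum_{\mu\in\{0,1\}^{MC'}}\mathbb E\prod_{l=1}^rZ_\mu(\pi^l,Y).\tag{19}$$

Fix $\mu$ and $\pi^1,\dots,\pi^r$. The remaining speakers can simulate all $r$ runs with $MrC'$ bits each. These runs make $Mr$ guesses about subtrees rooted at depth $t$.

Let $H$ be the number of guesses about a subtree already selected in an earlier run. Removing them changes the product by a factor of at most $e^{H/2}$. Replace them by $H$ dummy subtrees with guess 0, and condition on the unselected subtrees. We obtain a protocol at level $t+1$ for $Mr$ independent subtrees. Hence the expected product is at most $e^{H/2}V_{t+1}^{Mr}$.

Each pointer repeats an earlier one with conditional probability at most $r/A$, so $\mathbb Ee^{H/2}\le(1+r/A)^{Mr}$. Substituting into (19),

$$V_t\le2^{C'/r}\,e^{r/A}\,V_{t+1}.$$

With $r=16\Lambda C'$, we obtain $\ln V_1\le\frac18+\frac1{16}+\frac1{16}=\frac14$. Taking $M=1$ and applying Jensen's inequality gives $\frac12\mathbb E[s\lambda(u)]\le\frac14$. □

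### D.2. Proof of the Theorem

Set $A=256\Lambda^2nC$ and $Q=\lceil2b/(p+1)\rceil$, and fix the vectors of Lemma 11. A decision consists of pairs $(x_j,\xi_j)$, for $j=1,\dots,Q$, with

$$x_j\in\ell_2^{pm'}(E),\qquad\|x_j\|^2\le2p,\qquad\xi_j\in[-1,1].$$

Each scalar $\xi_j$ is placed along a unit vector in a further copy of $E$. This uses $Q(pm'+1)\le m_*\log_2(2C)$ copies, for a suitable $m_*$. Any other copies are set to zero. The decision set has radius $\sqrt{Q(2p+1)}\le\sqrt{6b}$ about the origin.

Draw $Q$ independent sets of tables, with reached leaves $u_j$ and sign tables $\lambda_j$. Call a leaf $(j,i)$-consistent if its path follows the $j$-th set of tables at every level of color $i$. Define

$$f_{j,i}(x,\xi)=\max_{v\ (j,i)\text{-consistent}}\Big\{\langle g_i(v),x_j\rangle-\mathbf 1\{i=0\}\,\frac a2\,\lambda_j(v)\,\xi_j\Big\}.$$

This function is convex and 5-Lipschitz. A sample consists of a uniformly random label $(j,i)$ and the color-$i$ tables of set $j$, including $\lambda_j$ if $i=0$. Its loss is $f_{j,i}$. Thus the loss, as a function of the decision and the sample, is fixed. The tables determine only the distribution.

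We first bound $\min F$. Take $x_j=x(u_j)$ and $\xi_j=\lambda_j(u_j)$. A $(j,i)$-consistent leaf $v\ne u_j$ cannot leave the path to $u_j$ at a level of color $i$. Omitting the last term of (18), the expression in braces is therefore at most 0 when $i\ge1$. When $i=0$, it is at most $-a/2$ for $v=u_j$, and at most $-a+a/2$ otherwise. Hence, at this decision,

$$\sum_{i=0}^pf_{j,i}\le-\frac a2+\frac a{16}.$$

At an arbitrary decision, we may take $v=u_j$ in every maximum. Since $\sum_ig_i(u_j)=0$, this gives $\sum_if_{j,i}\ge-\frac a2\lambda_j(u_j)\xi_j$. Therefore,

$$F(x,\xi)-\min F\ge\frac1{Q(p+1)}\sum_{j=1}^Q\Big[\frac a2\big(1-\lambda_j(u_j)\xi_j\big)-\frac a{16}\Big].\tag{20}$$

Now fix $j$, and let $\hat\xi_j$ be the corresponding coordinate of the output of node 1. Call the labels *good* if no node holds all $p+1$ labels $(j,i)$. If $p=b$, they are always good. Otherwise, a union bound shows that they fail to be good with probability at most

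$$n\Big(\frac b{Q(p+1)}\Big)^{p+1}\le n2^{-(p+1)}\le\frac18.$$

Condition on good labels, on the other sets of tables, and on the randomness of the protocol. The tables of set $j$ remain uniform. Divide the $\Lambda$ levels into $T+1$ consecutive segments of length $2p$. Each segment contains every color.

For each round $r\le T$, assign the message of each node to a speaker in segment $r$ whose color that node lacks. This speaker sees all the samples of the node and all messages from earlier rounds. It can therefore compute the message. In segment $T+1$, a speaker whose color node 1 lacks computes $\hat\xi_j$ and announces a random sign with that mean. No speaker writes more than $nC$ bits.

By Lemma 12, the conditional expectation of $\lambda_j(u_j)\hat\xi_j$ is at most $1/2$. Its unconditional expectation is thus at most $5/8$. By (20), the error averaged over the tables is at least $a/(8(p+1))\ge a/(16p)$. Some fixed choice of tables attains this bound. Rescaling to $L=R=1$ gives

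$$\mathrm{Err}\ge\frac{\beta_T}{8T}\cdot\frac1{16p}\cdot\frac1{5\sqrt{6b}}\ge\frac{\beta_T}{1600\,p\,T\sqrt b}.\qquad\square$$

## E. Proof of Theorem 5

Write $\beta_T=\beta_T(\mathbb V)$ and $\tau=\tau(n)$. Every subspace of $\ell_2(\mathbb V)$ satisfies (2), and its constants in (3) are at most $\beta_T$. For $k=\lceil625^2/\sigma^3\rceil$, inequality (4) gives

$$\frac{625\,\beta_{k\tau}\sqrt n}\sigma\le\frac{625\sqrt k}{\sigma^{3/2}}\,\tau\le k\tau.$$

Theorem 2 now shows that $T^*(n)\le k\tau$.

Conversely, let $T=T^*(n)$. Apply Theorem 4 with every $b_i=1$ to a nonzero finite-dimensional subspace $E\subset\mathbb V$. Since $\log C=o(m)$, its hypothesis holds for large $m$. Our martingales take finitely many values, so the supremum of $\beta_T(E)$ over these subspaces is $\beta_T$. Hence

$$\frac{\beta_T}{1600\,T}\le\frac{12}{\sqrt{\sigma n}}.$$

For $k=\lceil(19200/\sigma)^2\rceil$, inequality (4) then gives $\beta_{kT}\sqrt n\le kT$. Thus $\tau(n)\le kT^*(n)$.

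If $\mathbb V$ is UMD, then $\tau(n)\le\lceil\sqrt n\,\sup_T\beta_T\rceil$. Conversely, if $\tau(n)\le c\sqrt n$ for all $n$, then $\beta_{\tau(n)}\le c$. Since $\tau(n)\to\infty$, the space is UMD. □

## F. Proofs for the Examples

### F.1. Proof of Corollary 6

We use two known facts for $1<r\le2$.

(a) The $\ell_r$ and Schatten-$r$ norms satisfy (2) with $\sigma=r-1$ (Ball et al., 1994).

(b) For both norms, $\sup_T\beta_T\le c/(r-1)$ with an absolute constant $c$. This bound is due to Burkholder (1984) and Randrianantoanina (2002) for $r$-th moments. Passing to second moments costs an absolute factor (Hytönen et al., 2016, Theorem 4.2.3).

Take $r=1+1/\ln d$. Then $\|x\|_r\le\|x\|_1\le e\|x\|_r$, both for vectors and for singular values. In the $r$-norm, the losses are $eL$-Lipschitz and $R\le2$. Theorem 2 gives the result. □

### F.2. Proof of Theorem 7

Fix an integer $K>64$, and put $r=1+1/K$. Let $E_0=\mathbb R$. An element of $E_{l+1}$ is an array $y(t,k)\in E_l$, indexed by $t\in\{\pm1\}^K$ and $1\le k\le K$, with norm

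$$\|y\|=\Big(\sum_t\Big(\sum_k\|y(t,k)\|^2\Big)^{r/2}\Big)^{1/r}.$$

Let $\mathbb V$ be the $\ell_2$-sum of all the spaces $E_l$.

We first show that every $E_l$, and hence $\mathbb V$, satisfies (2) with $\sigma=r-1$. Consider a line $x+sh$ on which no scalar coordinate vanishes identically. Put $\nu(s)=\|x+sh\|$. We claim that, except at finitely many $s$,

$$\nu\nu''+(r-1)(\nu')^2\ge(r-1)\|h\|^2.\tag{21}$$

This holds in $\mathbb R$. For an $\ell_2$-sum with component norms $\nu_i$, we have

$$\nu\nu''+(\nu')^2=\sum_i\big(\nu_i\nu_i''+(\nu_i')^2\big),\qquad(\nu')^2\le\sum_i(\nu_i')^2,$$

so (21) is preserved. For an $\ell_r$-sum, differentiating $\nu^r=\sum_i\nu_i^r$ twice gives

$$\nu^{r-2}\big(\nu\nu''+(r-1)(\nu')^2\big)\ge(r-1)\sum_i\nu_i^{r-2}\|h_i\|^2\ge(r-1)\nu^{r-2}\|h\|^2,$$

where the last step is Hölder's inequality. This proves (21). The convex function $\nu^2/2$ therefore has second derivative at least $(r-1)\|h\|^2$ outside a finite set. Inequality (2) follows on these lines, and on all lines by continuity.

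Next, we construct a mean-zero martingale in $E_l$ with at most $(2K)^l$ steps. Its final value $Y_l$, and the sum $Z_l$ of a fixed subset of its differences, will always satisfy

$$\|Y_l\|=K^{l/2},\qquad\|Z_l\|\ge(K/8)^l.\tag{22}$$

For $l=0$, take one random sign. Given the construction at level $l$, take independent copies $(Y^k,Z^k)_{k\le K}$ and an independent uniform $\theta\in\{\pm1\}^K$. Put

$$Y_{l+1}(t,k)=\mathbf 1\{t=\theta\}\,Y^k.$$

Its norm is $K^{(l+1)/2}$. Reveal $\theta_1$, then the steps of copy 1, then $\theta_2$, then the steps of copy 2, and so on. This takes at most $K(1+(2K)^l)\le(2K)^{l+1}$ steps. Selecting the designated steps within each copy gives

$$Z_{l+1}(t,k)=2^{k-K}\,\mathbf 1\{t_1=\theta_1,\dots,t_k=\theta_k\}\,Z^k.$$

For each $k$, at least $2^{K-k-1}$ strings $t$ have a common prefix with $\theta$ of length exactly $k$. Keeping only column $k$ in those rows, we get

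$$\|Z_{l+1}\|^r\ge(K/8)^{lr}\sum_{k=1}^K2^{K-k-1}\,2^{-(K-k)r}\ge\frac K4\,(K/8)^{lr}.$$

Since $(K/4)^{1/r}\ge K/8$, this proves (22).

It follows that $\beta_{(2K)^l}(\mathbb V)\ge(\sqrt K/8)^l$. By monotonicity, $\beta_T(\mathbb V)=\Omega(T^\alpha)$ with $\alpha=\ln(\sqrt K/8)/\ln(2K)$. Theorem 5 then gives

$$T^*(n)=\Omega\big(n^{1/(2-2\alpha)}\big).$$

As $K\to\infty$, we have $\alpha\to1/2$, so the exponent exceeds $1-\delta$ for large $K$. □
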